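\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Del}{\bm\Delta}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Exact Region Detection in Gaussian Markov Fields: Thresholds for Convex Polyominoes and Lattice Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a planar region in which the coupling parameter of a Gaussian Markov field differs from its background value. Soloveychik and Tarokh bounded the sample complexity from below by counting shapes. Their bounds suggest that convex lattice polygons are polynomially easier to detect than convex polyominoes. We show that both families require a logarithmic amount of information per lattice cell, and we compute the constants for weak couplings and short edges. In an $L\times L$ box, the threshold is $\log L$ for a uniformly random convex polyomino and $\frac43\log L$ for a uniformly random convex lattice polygon, so the smaller family is the harder one. Prescribing the number $N=L^\gamma$ of corners produces a phase transition at $N=\sqrt L$. Above it, the threshold is $\frac12(\sqrt\gamma+\sqrt{4\gamma-2})^2\log L$. Below it, the threshold drops to $N^2/L$, up to a factor $\log^3L$. The proofs rest on separation, local counting, and rigidity estimates for lattice polygons.
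\end{abstract}

\begin{IEEEkeywords}
Gaussian graphical models, region detection, exact recovery, convex lattice polygons, polyominoes.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Learning Regions of a Markov Field}
When a network is deployed in the plane, one may wish to know where its interactions are strong, even if the individual edges are of no interest. Soloveychik and Tarokh \cite{ST} formalized this task for Gaussian Markov fields on regular graphs. The coupling parameter is constant on regions with lattice boundaries, the shapes are drawn uniformly from a finite family, and a decoder succeeds if it finds them exactly.

Two families are treated in \cite{ST}. An $L\times L$ box contains $e^{\Theta(L)}$ convex polyominoes and only $e^{\Theta(L^{2/3})}$ convex lattice polygons. Fano's inequality turns these counts into necessary conditions. The information per lattice cell must be at least of order $1$ for polyominoes and at least of order $L^{-1/3}$ for polygons. The difference is interpreted there as a sign that polygons are easier to detect, and the design of a decoder for them is left to future work. We ask how far these bounds can be improved.

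\subsection{Our Contribution}
First, we raise both lower bounds to order $\log L$, for every regular graph and all admissible couplings. Under a mild spectral condition this order is attained. For polygons the improvement is by a factor $L^{1/3}\log L$.

Second, for weak couplings and short edges we find the sharp thresholds, $\log L$ for polyominoes and $\frac43\log L$ for polygons. A typical polygon has fewer smallest modifications than a typical polyomino, about $L^{2/3}$ against $L$. However, each of them changes an area of $1/2$ instead of $1$, and this effect is the stronger one.

Third, we determine when polygons do become polynomially easier. Suppose that the number $N$ of corners is prescribed. Adding a corner is cheap, but another corner must then be deleted. About $N^4/L^2$ corners can be deleted at the cost of area $1/2$. They disappear at $N=\sqrt L$, and below that point the threshold falls to about $N^2/L$.

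The main work is geometric. We show that nearby lattice polygons differ by an area of at least $1/2$, and that only $C^t$ modifications of area $t$ are available at any one place on the boundary. We also show that a cheap modification which adds no corners requires a corner that is arithmetically degenerate.

\subsection{Set Estimation and Anomaly Detection}
The statistical literature on convex sets in noise measures the error by area \cite{KT,Brunel}. For $N$-gons observed at $p$ points, Brunel \cite{Brunel} obtains a relative error $O(N\log p/p)$. To push this below the area of one cell, the information per cell would have to be of order $N\log p$, far above the thresholds found here. Testing for the presence of a Markov field in white noise is studied in \cite{ABLV}, and localization of changes in the mean over a graph in \cite{YMR}.

Sections \ref{sec:setup} and \ref{sec:assm} describe the model. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:upper} the matching decoders. The proofs occupy Appendices \ref{app:geom}--\ref{app:upper}.

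\section{Setup and Notation}
\label{sec:setup}

\subsection{The Gaussian Field}
We take the lattice width as the unit of length. A $d$-regular graph $G$ with adjacency matrix $\E$ has its $p$ vertices at points $z_1,\dots,z_p\in[0,L]^2$, so that there are $k=p/L^2$ vertices per cell on average. Let $0\leqslant\theta_0<\theta_1$ and $\delta=\theta_1-\theta_0$. A region $P\subset[0,L]^2$ defines a precision matrix $\J_P$ with unit diagonal and
\begin{equation}
\label{eq:model}
(\J_P)_{ij}=\E_{ij}\Big(\theta_0+\delta\,\frac{1_P(z_i)+1_P(z_j)}{2}\Big),\qquad i\neq j.
\end{equation}
The coupling is thus $\theta_1$ inside $P$, $\theta_0$ outside, and their average across the boundary. This is the field of \cite{ST}, specialized to one region on a background. The scaling used there corresponds to $k\asymp p^{2\xi}$ and $L\asymp p^{1/2-\xi}$.

We observe $n$ independent samples from $\mathcal N(0,\Sig)$, where $\Sig=\J_P^{-1}$. Their joint law is denoted by $\PP_P$ and their sample covariance by $\widehat\Sig$. The \emph{information per cell} is
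\begin{equation}
\lambda=\frac{nkd\delta^2}{16}.
\end{equation}
For weak couplings and short edges, it is asymptotically the Bhattacharyya distance between two models that differ in one cell.

\subsection{Conventions}
Graphs have vertices and edges, while regions have corners and sides. We write $|P|$ for area, $\#$ for cardinality, and $t(P,Q)=|P\triangle Q|$. Limits are taken as $L\to\infty$ with $d$ fixed, and $n,p,\theta_0,\theta_1$ may depend on $L$ arbitrarily. The letters $c,C$ denote positive constants independent of $L$, whose values may change from line to line. The abbreviation w.h.p.\ means with probability tending to one. Logarithms are natural.

\section{Structural Assumptions}
\label{sec:assm}

\subsection{Model Classes}
A convex polyomino is a union of cells, connected through sides, that meets every row and column in an interval. By a \emph{polygon} we always mean a convex lattice polygon with nonempty interior. The family $\cR$ of regions is one of the following:
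\begin{itemize}
\item $\cM$, the convex polyominoes in $[0,L]^2$;
\item $\cC$, the polygons in $[0,L]^2$;
\item $\cC_N$, the members of $\cC$ with exactly $N=\lfloor L^\gamma\rfloor$ corners, where $0<\gamma<2/3$ is fixed.
\end{itemize}
No member of $\cC$ has more than $CL^{2/3}$ corners, which explains the range of $\gamma$.

\subsection{Spatial and Spectral Structure}
The first two assumptions hold throughout.

\noindent\textbf{[B1] Design.} The points $z_i$ are independent and uniform in the box. The graph may depend on them in any way. The region $P$ is uniform on $\cR$ and independent of the points and the graph.

\noindent\textbf{[B2] Correlation Decay.} We have $d\theta_1<1$.

The next assumption is used only for the sharp constants and for the decoder that attains them.

\noindent\textbf{[B3] Weak Couplings and Short Edges.} We have $\theta_1^2=o(\delta)$ and $k/(L^2\log L)\to\infty$, and all edges have length $o(1/L)$.

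In the scaling of \cite{ST}, [B3] holds if $\xi>1/4$, $\theta_1=2\theta_0\to0$, and the edge lengths are within a polylogarithmic factor of the typical vertex spacing.

\subsection{Problem Formulation and Performance Measure}
A decoder returns $\widehat P\in\cR$, and its error probability is $\PP_e=\PP[\widehat P\neq P]$. Unless stated otherwise, it knows the points, the graph, and $\theta_0,\theta_1$. Our lower bounds therefore also apply when the graph and the couplings are unknown. Define
\begin{equation}
\label{eq:thr}
\lambda^*=\begin{cases}
\log L, & \cR=\cM,\\
\frac43\log L, & \cR=\cC,\\
\frac12\big(\sqrt\gamma+\sqrt{4\gamma-2}\big)^2\log L, & \cR=\cC_N,\ \gamma>\frac12,\\
N^2/L, & \cR=\cC_N,\ \gamma\leqslant\frac12.
\end{cases}
\end{equation}
We call the first three cases \emph{logarithmic} and the last one \emph{polynomial}.

\section{Lower Sample Complexity Bounds}
\label{sec:lower}

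\subsection{The Main Results}
Put $\bar\lambda=\lambda/(1-d\theta_1)^2$, and fix any $\varepsilon>0$.

\begin{theorem}[Necessary Sample Complexity for Every Graph]
\label{th:lower}
Assume [B1] and [B2]. Every decoder has $\PP_e\to1$ in each of the following situations.
\begin{enumerate}
\item The case is logarithmic, and either $\bar\lambda\leqslant(\frac14-\varepsilon)\lambda^*$ or $k\leqslant c\lambda^*$, for a small constant $c$.
\item The case is polynomial, and $\min(\bar\lambda,k)=o(\lambda^*)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp Necessary Sample Complexity]
\label{th:sharp}
Assume [B1]--[B3]. In the logarithmic cases, every decoder has $\PP_e\to1$ if $\lambda\leqslant(1-\varepsilon)\lambda^*$.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix \ref{app:lower}.
\end{proof}

For fixed couplings and $k=p^{2\xi}$ with $\xi>0$, one sample already gives $\lambda\gg\log L$. Like the bounds of \cite{ST}, ours are therefore informative when the contrast shrinks or the cells contain few vertices.

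\subsection{Related Works}
In our notation, Theorems 2 and 2a of \cite{ST} give the orders $\bar\lambda\gtrsim1$ for polyominoes and $\bar\lambda\gtrsim L^{-1/3}$ for polygons. Theorem \ref{th:lower} replaces both by $\log L$. When $\theta_0\asymp\delta$, the sufficient condition in Theorem 3 of \cite{ST} takes the form $\lambda\gg\sqrt{\log p}$. By Theorem \ref{th:lower}, no such condition can suffice for $\cM$ once the couplings may vary with $p$.

The number and limit shape of convex lattice polygons were found by B\'ar\'any, Sinai and Vershik \cite{Barany,Sinai,Vershik}. Bureaux and Enriquez \cite{BE} counted convex lattice chains with $N$ corners. Their formula $(L^2/N^3)^{N+o(N)}$ is the counterpart for chains of \eqref{eq:count} below. The scale $\sqrt L$ also appears in their work: up to a logarithm, it ends the range in which they obtain an exact asymptotic formula. Insertions and deletions of corners are studied in \cite{DPR}.

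The idea that local errors govern exact recovery is familiar from community detection \cite{ABH}. The sum of two square roots in \eqref{eq:thr} has the same origin as in sparse support recovery \cite{BNST}. For lattice polygons, the difficulty is to count the local errors and to exclude all others.

\section{Boundary Detection}
\label{sec:upper}

\subsection{Maximum Likelihood}
Theorem \ref{th:lower} has the right order in the logarithmic cases, and is within $\log^3L$ of it in the polynomial case.

\begin{theorem}[Consistency of Maximum Likelihood]
\label{th:ml}
Assume [B1] and [B2], and let the smallest eigenvalue of $d\I+\E$ be at least a constant $\chi>0$. The maximum likelihood decoder has $\PP_e\to0$ if $\min(\lambda,k)\geqslant C\lambda^*$ in the logarithmic cases, and if $\min(\lambda,k)\geqslant C\lambda^*\log^3L$ in the polynomial case.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
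\end{proof}

The spectral condition holds, for example, when every vertex lies in a triangle. As an illustration, fix the couplings and let $\gamma<1/2$. A single sample on $CN^2L\log^3L$ vertices then identifies the $N$-gon, although most lattice cells contain no vertex. With $o(N^2L)$ vertices, no number of samples does.

\subsection{An Additive Score}
Suppose now that the decoder knows only a graph containing $G$, with adjacency matrix $\A$ and maximum degree $D$. For instance, $\A$ may join all pairs of vertices within the maximal edge length. Let $\widehat P$ maximize over $\cR$ the score
\begin{equation}
\label{eq:score}
S(Q)=\frac{nd\delta}{2D}\sum_{i:\,z_i\in Q}Y_i,\qquad
Y_i=-\sum_j\A_{ij}\widehat\Sig_{ij}-\frac{d(\theta_0+\theta_1)}{2}.
\end{equation}
For $\cC$ and $\cC_N$, an additive score can be maximized in polynomial time by dynamic programming \cite{EORW}.

\begin{theorem}[Sharp Sufficient Sample Complexity]
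\label{th:score}
Assume [B1]--[B3]. The score decoder has $\PP_e\to0$ if $\lambda d/D\geqslant(1+\varepsilon)\lambda^*$ in the logarithmic cases, and if $\lambda d/D\geqslant C\lambda^*\log^3L$ in the polynomial case.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For a known graph we have $D=d$. In the logarithmic cases, Theorems \ref{th:sharp} and \ref{th:score} then place the transition at $n=16\lambda^*/(kd\delta^2)$.

\section{Conclusion}
The cost of exact region detection is set by the number and the area of the smallest modifications of a typical shape. Convex lattice polygons are far fewer than convex polyominoes, yet under [B3] their threshold is one third higher. They become polynomially easier exactly when their number of corners is polynomially smaller than $\sqrt L$. We have not closed the factor $\log^3L$ in that regime, nor found the sharp constants without [B3]. The smallest modifications of a polygon are very thin triangles. When these are thinner than the graph edges, the constants may depend on the couplings assigned across the boundary.

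\appendices
\section{Geometry of Nearby Lattice Polygons}
\label{app:geom}
Sides are oriented counterclockwise and treated as vectors when convenient. Let $X(P)$ be the set of corners of $P$, and let $N(P)=\#X(P)$. The \emph{determinant} of a corner with incoming side $e$ and outgoing side $e'$ is $\det(e,e')$. \emph{Deleting} the corner, that is, taking the hull of the other corners, removes an area equal to half its determinant. We use the theorem of Andrews \cite{Andrews} that every polygon satisfies
\begin{equation}
\label{eq:andrews}
|P|\geqslant cN(P)^3.
\end{equation}

Call $P,Q$ \emph{close} if $t(P,Q)\leqslant\varepsilon_0|P\cap Q|$. Let $R$ be the convex hull of $P\cup Q$ and $o$ the centroid of $P$. We fix the absolute constant $\varepsilon_0<1$ so small that closeness implies
\begin{equation}
\label{eq:close}
o+\tfrac23(R-o)\subset P\cap Q.
\end{equation}
Such a constant exists. Indeed, by affine invariance and John's theorem we may let $P$ range over a compact family of convex bodies, and on convex bodies $t$ induces the same topology as the Hausdorff metric \cite{SW}. If $P,Q$ are not close, then $t(P,Q)\geqslant\varepsilon_0|P|/2$. All cones below have apex $o$.

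\subsection{Separation}
To \emph{peel} a corner is to take the hull of all the other lattice points of the polygon.

\begin{lemma}
\label{lem:peel}
Let $K\subset R$ be polygons. Peeling corners outside $K$, in any order, leads from $R$ to $K$. At most $6|R\setminus K|$ corners are created or destroyed on the way.
\end{lemma}
\begin{proof}
Suppose that the peeled corner lies strictly beyond $j\geqslant1$ sides of the resulting polygon. The removed set consists of $j$ lattice triangles, so its area is at least $j/2$. One corner is destroyed, and new corners are endpoints of those $j$ sides. Hence at most $j+2\leqslant3j$ corners change.
\end{proof}

\begin{lemma}[Separation]
\label{lem:sep}
Let $P\neq Q$ be close and $t=t(P,Q)$. Then
\begin{equation*}
|R\setminus(P\cup Q)|\leqslant\tfrac32t,\qquad \#\big(X(P)\triangle X(Q)\big)\leqslant24t,\qquad t\geqslant\tfrac12.
\end{equation*}
\end{lemma}
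\begin{proof}
Put $o=0$. We prove the first inequality separately in the cone over each side $ab$ of $R$. If $a,b$ both lie in $P$ or both lie in $Q$, the triangle $oab$ is covered. Otherwise, say $a\in P\setminus Q$ and $b\in Q\setminus P$. By continuity, $\partial P$ and $\partial Q$ meet at a point $x=\alpha a+\beta b$ with $\alpha,\beta>0$. By \eqref{eq:close}, $\sigma=\alpha+\beta\in[2/3,1]$. The uncovered part of $oab$ lies in the triangle $axb$, of area $(1-\sigma)|oab|$.

Let $\psi$ be a linear functional with $\psi\leqslant1$ on $Q$ and $\psi(x)=1$. Since $\psi(b)\leqslant1$, we have $\psi(\sigma a)\geqslant\sigma(1-\beta)/\alpha\geqslant1$. Hence the interior of the triangle with corners $a,x,\sigma a$ lies in $P\setminus Q$. Its area is $\beta(1-\sigma)|oab|$. Symmetrically, $Q\setminus P$ has area at least $\alpha(1-\sigma)|oab|$ in this cone. The uncovered area is thus at most $1/\sigma\leqslant3/2$ times the area of $P\triangle Q$ in the cone.

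It follows that $|R\setminus P|+|R\setminus Q|\leqslant4t$, and Lemma \ref{lem:peel} gives the second inequality.

Suppose that $t<1/2$. Areas of polygons are multiples of $1/2$, so $|P|=|Q|$. Then $0<|R\setminus P|=|R\setminus Q|\leqslant2t<1$, and both areas equal $1/2$. Each of $P,Q$ therefore arises from $R$ by one peeling. It removes the triangle formed by a corner and the two neighboring lattice points of $\partial R$. If the two triangles have disjoint interiors, then $t=1$. Otherwise they are $v_1v_2v_3$ and $v_2v_3v_4$ for consecutive boundary lattice points. Their areas are equal, so $v_4-v_1=j(v_3-v_2)$ with an integer $j\geqslant1$. They overlap in area $1/(2j+2)$, and $t=j/(j+1)\geqslant1/2$. Both cases contradict $t<1/2$.
\end{proof}

\subsection{Local Counting}
A side is \emph{shared} if the same segment is a side of both $P$ and $Q$. Distinct close polygons are \emph{adjacent} if the unshared sides of $P$ are consecutive. These sides form the \emph{changed arc}. Adjacency is symmetric, because it says that the cones over the shared sides, taken from any common interior point, leave a single sector uncovered.

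For any close pair $P\neq Q$, consider the sectors left uncovered by these cones. Let $Q_i$ agree with $Q$ in the $i$-th sector and with $P$ elsewhere. Near each boundary point $Q_i$ coincides with $P$ or with $Q$, so it is convex. It is adjacent to $P$, and
\begin{equation}
\label{eq:decomp}
1_Q-1_P=\sum_i(1_{Q_i}-1_P),\qquad N(Q)-N(P)=\sum_i\big(N(Q_i)-N(P)\big).
\end{equation}
The terms of the first sum have disjoint supports.

\begin{lemma}[Local Counting]
\label{lem:local}
Let $v\in X(P)$ and $t\geqslant1/2$. At most $C^t$ polygons $Q$ adjacent to $P$ have $t(P,Q)\leqslant t$ and $v$ on their changed arc. Consequently, for $t_1\in\{1/2,2\}$ and all large $\mu$,
\begin{equation}
\label{eq:adj}
\sum_{Q\text{ adjacent to }P,\ t(P,Q)\geqslant t_1}e^{-\mu t(P,Q)}\leqslant CN(P)e^{-\mu t_1}.
\end{equation}
\end{lemma}
\begin{proof}
An unshared side of $P$ either has an endpoint outside $X(Q)$ or has a corner of $Q$ in its open cone. By Lemma \ref{lem:sep}, the changed arc has at most $48t$ sides. It thus lies in a window of at most $96t$ sides around $v$, which does not depend on $Q$.

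We first encode $R$, which is determined by the corners of $Q$ outside $P$. For a side $e$ in the window, let $a_e$ be twice the largest area of a triangle spanned by $e$ and such a corner in the cone over $e$. Put $a_e=0$ if there is no such corner. The triangles for different sides do not overlap, so $\sum_ea_e\leqslant2|R\setminus P|\leqslant5t$. This leaves $C^t$ choices for the integers $a_e$.

If $e$ is $g$ times a primitive vector, the corners in question lie on the first $a_e/g$ lattice lines beyond $e$. By \eqref{eq:close}, they also lie in $o+\frac32(P-o)$. Each line therefore offers at most $\frac32g+1\leqslant3g$ lattice points in the cone. There are at most $15t$ candidate points in all, and hence $C^t$ choices for $R$.

We next encode the passage from $R$ to $Q$. All corners of $R$ outside $Q$ lie in the window. List the corners of $R$ in the window, and record for each in turn whether it belongs to $Q$. If it does not, peel it and append the new corners to the list. The process ends at $Q$, and by Lemma \ref{lem:peel} it uses at most $Ct$ bits.

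Summing over $v$ and over the ranges $j/2\leqslant t(P,Q)<(j+1)/2$ gives \eqref{eq:adj}.
\end{proof}

\subsection{Rigidity}
The \emph{stiffness} of a corner with sides $e,e'$ is the smaller of the two numbers
\begin{equation}
\label{eq:stiff}
\min_{w\in\mathbb Z^2\setminus\{0\}}\max\big(|\det(w,e)|,|\det(w,e')|\big),\qquad
\det(e,e')\,\frac{\min(\norm e,\norm{e'})}{\max(\norm e,\norm{e'})}.
\end{equation}
The first measures the cost of moving the corner to another lattice point. The second measures the cost of cutting it off at the scale of its shorter side.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $P\neq Q$ be close, with $N(Q)\leqslant N(P)$. If every endpoint of an unshared side of $P$ has stiffness at least $\kappa$, then
\begin{equation*}
1\leqslant\#\big(X(P)\setminus X(Q)\big)\leqslant C\,t(P,Q)/\kappa.
\end{equation*}
\end{lemma}
\begin{proof}
The first inequality holds because $X(P)\subset X(Q)$ would force $P=Q$. Write $t=t(P,Q)$ and $a=\kappa/300$.

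For a convex body $K$, let $\phi_K(e)=\max_{x\in K}\det(x,e)$. The sum of $\phi_K$ over the sides of $P$ is twice the mixed area of $P$ and $K$, which is monotone in both bodies \cite{Schneider}. Call $|\phi_P(e)-\phi_Q(e)|$ the \emph{deviation} of $e$. It is at most $\phi_R(e)-\phi_{P\cap Q}(e)$. Hence the deviations of the sides of $P$ sum to at most $2|R|-2|P\cap Q|\leqslant5t$, and the same holds for $Q$.

For a corner $v$ of $P$, let $\hat e,\hat e'$ be the unit vectors along its sides, $\rho_v$ the length of the shorter side, and $b_v=\hat e+\hat e'$. Let $q_v$ be the corner of $Q$ maximizing $\det(\cdot,b_v)$. If a whole side maximizes it, take its initial point. Call $v$ \emph{anchored} if $\norm{q_v-v}\leqslant\rho_v/4$.

\textbf{Step 1.} All but $Ct/a$ corners are anchored. If both sides at $v$ are shared, then $q_v=v$. Otherwise, write points as $v-\alpha\hat e+\beta\hat e'$, and put $\sigma=\det(\hat e,\hat e')$. Then $\rho_v^2\sigma\geqslant300a$, and $q_v$ minimizes $\alpha+\beta$ on $Q$. The triangles $\tau_v=\{\alpha,\beta\geqslant0,\ \alpha+\beta\leqslant\rho_v/10\}$ are disjoint subsets of $P$. With at most $Ct/a$ exceptions, therefore, $|\tau_v\setminus Q|\leqslant a$ and both sides at $v$ have deviation at most $a$.

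For such a corner, $|\tau_v|=\rho_v^2\sigma/200>a$. So $\tau_v$ meets $Q$, and $\alpha+\beta\leqslant\rho_v/10$ at $q_v$. The deviation bounds give $\alpha,\beta\geqslant-a/(\rho_v\sigma)\geqslant-\rho_v/300$ on $Q$. Thus $|\alpha|+|\beta|\leqslant\rho_v/4$ at $q_v$.

\textbf{Step 2.} To each side $e=vv'$ of $P$, assign the sides of $Q$ with directions in $[b_v,b_{v'})$. They lead from $q_v$ to $q_{v'}$. If $v,v'$ are anchored, then $q_v\neq q_{v'}$, so at least one side is assigned. Thus at most $Ct/a$ sides receive none. Since $N(Q)\leqslant N(P)$, at most $Ct/a$ receive more than one. Call $e$ \emph{matched} if its ends are anchored, it receives exactly one side $f$, and both $e$ and $f$ have deviation at most $a$. All but $Ct/a$ sides are matched.

\textbf{Step 3.} For a matched side $e=vv'$, take coordinates with $v=(0,0)$ and $v'=(1,0)$, in which the abscissa is the normalized orthogonal projection on $e$ and the ordinate is $\det(\cdot-v,e)$. These coordinates preserve area. The abscissas $x,x'$ of $q_v,q_{v'}$ satisfy $|x|,|x'-1|\leqslant1/4$. Let $f$ lie on the graph of the affine function $g$. The maximum $\phi_Q(e)$ is attained at $q_v$ or $q_{v'}$, and $\phi_P(f)$ at $v$ or $v'$. The two deviation bounds therefore read
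\begin{equation*}
|\max(g(x),g(x'))|\leqslant a,\qquad (x'-x)\,|\min(g(0),g(1))|\leqslant a.
\end{equation*}
If $g$ is nondecreasing, then $|g(x')|\leqslant a$ and $|g(0)|\leqslant2a$. Its slope is at most $4a$, so $|g(x)|\leqslant3a$. The other case is symmetric. In both cases, $|\det(q_v-v,e)|$ and $|\det(q_{v'}-v',e)|$ are at most $3a<\kappa$.

If both sides at $v$ are matched, the first number in \eqref{eq:stiff} now forces $q_v=v$. Hence all but $Ct/a$ corners of $P$ belong to $X(Q)$.
\end{proof}

\section{Typical Polygons and Polyominoes}
\label{app:typ}
Put
\begin{equation}
\ell=L/N,\qquad T=\ell^2/N=L^2/N^3.
\end{equation}
These are the typical side length and the typical determinant of a corner. For $\cR=\cC$ we set $N=L^{2/3}$, so that $T=1$. Let $Z_M$ be the number of polygons in the box with $M$ corners.

We use the switching method; see, e.g., \cite{MW}. If every member of a set $\mathcal X$ can be transformed in at least $F$ ways into a member of $\mathcal Y$, and each member of $\mathcal Y$ arises in at most $B$ ways, then $\#\mathcal X/\#\mathcal Y\leqslant B/F$. We also need three elementary facts.
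\begin{enumerate}
\item[(F1)] Three or more nonzero lattice vectors with distinct directions and zero sum are the sides of a polygon, unique up to translation. Its width and height are $\frac12\sum|e_x|$ and $\frac12\sum|e_y|$.
\item[(F2)] For large $\rho$, each of $[1,\rho]^2$ and $[\rho,2\rho]^2$ contains at least $\rho^2/2$ primitive vectors.
\item[(F3)] Any $m$ lines through the origin cover at most $m+C\rho\sqrt m$ lattice points of a set of diameter $\rho$. Indeed, a line with primitive direction $w$ covers at most $1+\rho/\norm w$ of them.
\end{enumerate}

\subsection{Sides and Stiffness}

\begin{lemma}
\label{lem:reg}
There are constants $c_1,C_1$ with the following property. Call a side \emph{medium} if both its coordinates have absolute values in $[c_1\ell,C_1\ell]$. Call a polygon \emph{regular} if some open quadrant contains at least $c_1N$ of its medium sides. A uniform member of $\cC$ is regular w.h.p. For $N=\lfloor L^\gamma\rfloor$, the same holds for $\cC_M$, uniformly over $N/3\leqslant M\leqslant N$.
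\end{lemma}
\begin{proof}
We first show that
\begin{equation}
\label{eq:count}
\Big(\frac{L^2}{2M^3}\Big)^{M-1}\leqslant Z_M\leqslant(L+1)^2\Big(\frac{CL^2}{M^3}\Big)^M,
\end{equation}
where the lower bound is for $3\leqslant M\leqslant L^{2/3}/2$. For the lower bound, choose $M-1$ primitive vectors in $[1,L/M]^2$ and close their chain by a chord. For the upper bound, note that $\sum\norm e_1\leqslant4L$. Hence there are at most $e^{4M}\big(\sum_{w\in\mathbb Z^2}e^{-M\norm w_1/L}\big)^M/M!$ sets of sides, and the sum is at most $C(L/M)^2$.

Fix a small $\eta>0$. Vectors having a coordinate of absolute value below $\eta L/M$ contribute at most $C\eta(L/M)^2$ to that sum. So at most $(L+1)^2(C\eta^{1/4}L^2/M^3)^M$ of the $M$-gons have $M/4$ or more such sides. For $\cC_M$ this is negligible by \eqref{eq:count}.

For $\cC$, \eqref{eq:count} gives $\#\cC\geqslant e^{cN}$, and together with \eqref{eq:andrews} it shows that $N(P)\asymp N$ w.h.p. For $M\asymp N$ and small $\eta$, the exceptional count is again negligible. Finally, at most $M/4$ sides are longer than $16L/M$. Thus w.h.p.\ half of the sides are medium.
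\end{proof}

\begin{lemma}
\label{lem:soft}
Let $\cR=\cC_N$.
\begin{enumerate}
\item For every $j\geqslant1$, $Z_{N-j}/Z_N\leqslant(C/T)^j$.
\item W.h.p.\ no side is longer than $\Lambda=C\ell\log L$.
\item For $\kappa\geqslant1$, the expected number of corners with stiffness at most $\kappa$ and both sides at most $\Lambda$ is at most $C\kappa^2(N/T)\log^3L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $T\to\infty$. By (F3), any $O(N)$ lines through the origin cover $o(\ell^2)$ lattice points of a set of diameter $O(\ell)$. Keeping directions distinct therefore excludes a negligible fraction of the choices below.

1) Let $N/2\leqslant M\leqslant N$. In a regular $(M-1)$-gon, split a medium side into two vectors of the same open quadrant, and reassemble by (F1) in the same bounding box. There are at least $cN\ell^2$ ways to do so, and each $M$-gon arises in at most $N^2$ ways. Hence $Z_{M-1}/Z_M\leqslant C/T$, which settles $j\leqslant N/2$. For larger $j$, \eqref{eq:count} gives $Z_{N-j}/Z_N\leqslant L^5C^NT^{-j}$, which suffices.

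2) Consider regular polygons with a side $u$ longer than $\Lambda$. By symmetry, assume that $u_x\geqslant\Lambda/2$ and that $c_1N$ medium sides have $e_y>0$. Let $r=\lceil\log L\rceil$, and let $K$ be a large constant. Replace $r$ such sides $e_1,\dots,e_r$ by lattice vectors $f_i\in[1,K\ell]\times[1,c_1\ell]$, and replace $u$ by $u+\sum(e_i-f_i)$. If $\Lambda>2r(K+C_1)\ell$, the first coordinate of $u$ stays positive, so the width does not grow. The height does not grow either, since $0<(f_i)_y\leqslant(e_i)_y$.

There are at least $(cKN\ell^2)^r$ ordered choices. Each resulting set of sides arises in at most $(L+1)^2N(CN\ell^2)^r$ ways, and there are at most $Z_N$ such sets. The probability in question is at most $CL^2N(C/K)^r$, which tends to zero for large $K$.

3) Suppose that given vectors $e,e'$ are consecutive sides $v_0v_1$ and $v_1v_2$. Delete $v_1$ and $v_2$. In the remaining polygon, $v_0$ is the unique maximizer of $\det(\cdot,e)$, so the operation is injective. The pair $(e,e')$ therefore occurs with probability at most $Z_{N-2}/Z_N\leqslant C/T^2$. It remains to count the pairs.

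A minimizing $w$ in \eqref{eq:stiff} is primitive, and the minimum is at most $\det(e,e')$. The identity
\begin{equation*}
\det(e,e')\,w=\det(w,e')\,e-\det(w,e)\,e'
\end{equation*}
gives $\norm w\leqslant2\Lambda$. For each such $w$, at most $(2\kappa+1)(1+2\Lambda/\norm w)\leqslant12\kappa\Lambda/\norm w$ vectors $e$ have $\norm e\leqslant\Lambda$ and $|\det(w,e)|\leqslant\kappa$. Squaring and summing over $w$ gives $C\kappa^2\Lambda^2\log L$ pairs.

Suppose instead that the second number in \eqref{eq:stiff} is at most $\kappa$, and say $\norm{e'}\leqslant\norm e$. Then $1\leqslant\det(e,e')\leqslant\kappa\Lambda/\norm{e'}$. If $e'$ is $g$ times a primitive vector, then $e$ lies on one of at most $\kappa\Lambda/(g\norm{e'})$ lattice lines. Each offers at most $3g\Lambda/\norm{e'}$ points. Summing over $e'$ gives $C\kappa\Lambda^2\log L$ pairs. Since $\Lambda^2/T^2=C(N/T)\log^2L$, the claim follows.
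\end{proof}

\subsection{Cheap Modifications}
In the three logarithmic cases, let $(t_0,\nu_1,\nu_2)$ equal $(1,1,1)$, $(\frac12,\frac23,\frac23)$, and $(\frac12,4\gamma-2,\gamma)$, respectively. Then
\begin{equation}
\label{eq:unified}
\lambda^*=\frac{(\sqrt{\nu_1}+\sqrt{\nu_2})^2}{4t_0}\log L.
\end{equation}

\begin{lemma}
\label{lem:cheap}
\begin{enumerate}
\item In the logarithmic cases, w.h.p.\ there are $M_1=L^{\nu_1-o(1)}$ inner pieces of $P$ and $M_2=L^{\nu_2-o(1)}$ outer pieces with the following properties. The pieces are cells or triangles of area $t_0$ with disjoint interiors. Removing any inner piece and adding any outer piece gives a member of $\cR$.
\item In the polynomial case, for every $\omega\to\infty$, the number of $Q\in\cR$ with $t(P,Q)\leqslant\omega L/N^2$ tends to infinity in probability.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof for polygons]
\textbf{Step 1: sides with room for a new corner.} For $\cC_N$, set $r=2$, $\rho=\lfloor c_1\ell/4\rfloor$, and $H=\lfloor c_2T\rfloor$, with $c_2$ a small constant. For $\cC$, set $H=1$, $\rho=\lceil K\ell\rceil$, and $r=\lceil9K/c_1\rceil$, with $K$ a large constant.

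For each primitive $u\in[\rho,2\rho]^2$, let $u'$ be the lattice vector with $\det(u,u')=1$ and $u_x<u'_x\leqslant2u_x$. Let $\mathcal E$ be the set of sums $e=u+u'$. They are primitive and lie in $[2\rho,7\rho]^2$. Since $\det(u,e)=1$ and $u_x/e_x\in[1/3,1/2)$, the vector $e$ determines $u$. Hence $\#\mathcal E\geqslant\rho^2/2$.

Call a side $e$ \emph{free} if, after a rotation by a multiple of $\pi/2$, it belongs to $\mathcal E$ and no other side in its quadrant has slope within $2H/\rho^2$ of its own. For $1\leqslant h\leqslant H$, let $w_h=hu-\lfloor hu_x/e_x\rfloor e$ and $s_h=(w_h)_x/e_x$. Call $h$ \emph{admissible} if $s_h\in[1/6,5/6]$. The value $h=1$ is admissible, and so is at least one of any two consecutive values.

For admissible $h$, the slopes of $w_h$ and $e-w_h$ differ from that of $e$ by at most $6h/e_x^2<2H/\rho^2=o(1)$. Splitting a free side into these two vectors thus inserts a corner of determinant $h$. All old corners and the bounding box are preserved.

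\textbf{Step 2: free sides are numerous.} In a regular polygon, choose $r$ medium sides from the quadrant given by regularity, say the first. Their sum $s$ has both coordinates at least $8\rho$. Replace them by $e\in\mathcal E$ and $s-e$, keeping the bounding box.

We exclude $e$ if its slope is within $2H/\rho^2$ of the slope of $s$ or of a side, or if $s-e$ is parallel to a side. Distinct slopes in $\mathcal E$ differ by at least $1/(49\rho^2)$. With (F3), at most $C(HN+\rho\sqrt N)$ vectors are excluded. Our choice of constants makes this at most $\rho^2/4$. For the remaining vectors, $e$ is free in the new polygon, because the slope of $s$ lies between those of $e$ and $s-e$. This gives at least $cN^r\ell^2$ switchings into $\cR$.

If the old polygon has at most $x$ free sides, the new one has at most $x+2r+2$. To reverse the switching, specify $e$, $s-e$, and $r-1$ of the old sides. There are at most $C(x+1)N\ell^{2r-2}$ ways. Since $T^{r-2}=1$ for both families,
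\begin{equation}
\label{eq:free}
\PP[\text{at most $x$ free sides}]\leqslant o(1)+C(x+1)/N.
\end{equation}

\textbf{Step 3: cheap corners are numerous.} For part 1), put $h_0=1$ and \emph{mark} the corners of determinant one.

For part 2), assume without loss that $\omega\leqslant\log L$, and put $h_0=\lceil\omega T/N\rceil$. Then $h_0\to\infty$ and $h_0\leqslant H$. Mark a corner if it can be moved to another lattice point of the box, between the same neighbors and preserving the other corners, with symmetric difference at most $C_2\sqrt{h_0}$. Here $C_2$ is a large constant. On a free side, consider the points $(s_h,h)$ for admissible $h\leqslant h_0$. Divide $[0,1]\times[0,h_0]$ into a $\lfloor\sqrt{h_0}/2\rfloor$ by $\lfloor\sqrt{h_0}/2\rfloor$ grid. At least $h_0/5$ of the points share a grid rectangle with another one. The corresponding triangles over the side differ by an area of at most $|h-h'|/2+h_0|s_h-s_{h'}|\leqslant C_2\sqrt{h_0}$.

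In both parts, then, every free side allows at least $h_0/5$ insertions of a marked corner. Whether a corner is marked depends only on it and the two corners on either side.

The perimeter is at most $4L$ and the total turning angle is $2\pi$. Hence a regular polygon has at least $cN$ corners $v$ with sides at most $C\ell$, for which the turning angles at $v$ and its two neighbors sum to at most $C/N$. Such corners have determinant at most $CT$. Insert a marked corner on a free side not incident to $v$, and delete $v$. A regular polygon with at least $y\geqslant4$ free sides admits $cNyh_0$ such switchings. The number of marked corners changes by at most $10$.

To reverse the switching, delete a marked corner, choose a side, and reinsert $v$. The angle condition puts $v$ in the triangle bounded by that side and the extensions of its neighbors. If the side is $g$ times a primitive vector, then $v$ lies on one of at most $CT/g$ lattice lines, with at most $g+1$ positions on each. Using \eqref{eq:free}, we obtain for $4\leqslant y=o(N)$
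\begin{equation}
\label{eq:marked}
\PP[\text{at most $x$ marked corners}]\leqslant o(1)+\frac{C(x+1)T}{yh_0}.
\end{equation}

For part 2), take $y=N/\sqrt\omega$ and $x=\omega^{1/4}$. The right side tends to zero, and $C_2\sqrt{h_0}\leqslant\omega L/N^2$ for large $L$.

For part 1), take $y=N/\log L$ and $x=N/(T\log^2L)$. As inner pieces, use the triangles removed by deleting $\lfloor x/3\rfloor$ pairwise nonconsecutive marked corners. As outer pieces, use the triangles with $h=1$ over $\lfloor y/2\rfloor$ free sides not incident to those corners. Since $N/T\asymp L^{\nu_1}$ and $N\asymp L^{\nu_2}$, the claim follows.
\end{proof}

\begin{proof}[Proof for polyominoes]
We have $\#\cM\geqslant2^{L-1}$. A convex polyomino with $x$ reflex corners has $2x+4$ corners, and their cyclic list determines it. So w.h.p.\ there are at least $cL/\log L$ reflex corners. At each of them, a $2\times2$ block has three cells in $P$. Adding the fourth cell gives a member of $\cM$.

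Call a cell removable if it lies in a $2\times2$ block of $P$ and its two neighbors outside the block are not in $P$. Removing it gives a member of $\cM$. An added cell becomes removable, and its addition changes the number of removable cells by at most $9$. By switching, the probability of having at most $x$ removable cells is at most $o(1)+C(x+9)(\log L)/L$. Take $M_1=\lfloor L/\log^2L\rfloor$ removable cells as inner pieces. As outer pieces, take $M_2=\lfloor cL/\log L\rfloor$ addable cells that touch none of them.
\end{proof}

\section{Information-Theoretic Lower Bounds}
\label{app:lower}
Given the points and the graph, put $u_i=1_Q(z_i)-1_P(z_i)$. Then $m(P,Q)=\norm u^2$ is the number of vertices in $P\triangle Q$. For $\Del=\J_Q-\J_P$,
\begin{equation}
\label{eq:frob}
\norm\Del_F^2=\frac{\delta^2}{2}u^\top(d\I+\E)u\leqslant d\delta^2m(P,Q).
\end{equation}
Let $\J_s=\J_P+s\Del$. Under $\PP_P$, the variable $\log(d\PP_P/d\PP_Q)$ has mean and variance
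\begin{equation}
\label{eq:kl}
\frac n2\int_0^1(1-s)\Tr\big[(\J_s^{-1}\Del)^2\big]ds,\qquad \frac n2\Tr\big[(\J_P^{-1}\Del)^2\big].
\end{equation}
Since $\norm{\J_s^{-1}}\leqslant1/(1-d\theta_1)$, these are at most $I(P,Q)$ and $2I(P,Q)$, where $I(P,Q)=4\bar\lambda\,m(P,Q)/k$. The following is a local form of the usual change-of-measure converse.

\begin{lemma}
\label{lem:fano}
Let $M\to\infty$. Suppose that w.h.p.\ there are at least $M$ regions $Q\in\cR$ with $I(P,Q)\leqslant(1-\varepsilon)\log M$. Then every decoder has $\PP_e\to1$.
\end{lemma}
\begin{proof}
For each such $Q$, Chebyshev's inequality gives
\begin{equation*}
\PP_P[\widehat P=P]\leqslant\frac{8}{\varepsilon^2\log M}+M^{1-\varepsilon/2}\,\PP_Q[\widehat P=P].
\end{equation*}
Averaging over $M$ of them bounds the left side by $o(1)+M^{-\varepsilon/2}\sum_{Q\in\cR}\PP_Q[\widehat P=P]$. The last sum has mean one over uniform $P$.
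\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
1) Use the pieces of Lemma \ref{lem:cheap}, which are independent of the points. Suppose first that $k\leqslant\frac12\nu_1\log L$. A piece contains no vertex with probability at least $(1-L^{-2})^p\geqslant L^{-\nu_1/2-o(1)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, the number of empty pieces of each kind tends to infinity in probability. Exchanging empty pieces gives $I(P,Q)=0$, so Lemma \ref{lem:fano} applies.

It remains to treat $k\to\infty$ with $\bar\lambda\leqslant(\frac14-\varepsilon)\lambda^*$. Each piece contains at most $(1+o(1))kt_0$ vertices with probability $1-o(1)$. By Markov's inequality, w.h.p.\ half of the pieces of each kind do. This gives $M=\lfloor M_1M_2/4\rfloor$ regions $Q$ with
\begin{equation*}
I(P,Q)\leqslant(8+o(1))\bar\lambda t_0\leqslant(1-4\varepsilon+o(1))\frac{(\sqrt{\nu_1}+\sqrt{\nu_2})^2}{2}\log L\leqslant(1-\varepsilon)\log M.
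\end{equation*}

2) Choose $\omega\to\infty$ with $\omega\min(\bar\lambda,k)L/N^2\to0$. If $t(P,Q)\leqslant\omega L/N^2$, then $\EE\,m(P,Q)=k\,t(P,Q)$ gives
\begin{equation*}
\PP[I(P,Q)>1]\leqslant\min(4\bar\lambda,k)\,t(P,Q)\to0.
\end{equation*}
So w.h.p.\ half of the regions in Lemma \ref{lem:cheap}, part 2), have $I(P,Q)\leqslant1$. Apply Lemma \ref{lem:fano}.
\end{proof}

We next record two consequences of [B3]. Tile the box by squares of side $\varsigma=o(1/L)$, where $\varsigma$ exceeds $L^{-2}$ and all edge lengths, and $k\varsigma^2/\log L\to\infty$. By Chernoff's bound, w.h.p.\ every square contains $(1+o(1))k\varsigma^2$ vertices. The squares within distance $\varsigma$ of a boundary of length at most $4L$ have total area $o(1)$. Hence, uniformly over convex polyominoes and polygons in the box,
\begin{equation}
\label{eq:design}
m(P,Q)=(1+o(1))k\,t(P,Q)+o(k),\qquad\text{and $o(k)$ edges cross }\partial P.
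\end{equation}
The same estimates apply to the pieces. Whenever [B3] is assumed, we condition on points and a graph with these properties.

Second, [B3] implies $\theta_1\to0$, so $\norm{\Sig-\I}\to0$. For symmetric $\M$ with operator norm $o(1)$, expanding $-\frac12\log\det(\I-2\Sig^{1/2}\M\Sig^{1/2})$ gives
\begin{equation}
\label{eq:mgf}
\log\EE\exp\big(n\Tr[\M(\widehat\Sig-\Sig)]\big)=(1+o(1))\,n\norm\M_F^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By Theorem \ref{th:lower} and passage to subsequences, we may assume that $\lambda/\log L$ has a positive limit. Fix $P$ and its pieces. For a piece $a$, let $\Del_a$ be the change in $\J_P$ caused by adding or removing it. Put
\begin{equation*}
U_a=-\frac n2\Tr[\Del_a(\widehat\Sig-\Sig)],\qquad V=8\lambda t_0.
\end{equation*}
For distinct pieces and bounded $s,s'$, \eqref{eq:design} gives $\norm{s\Del_a+s'\Del_b}_F^2=(s^2+s'^2+o(1))d\delta^2kt_0$. By \eqref{eq:mgf},
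\begin{equation}
\label{eq:joint}
\log\EE e^{sU_a+s'U_b}=(s^2+s'^2+o(1))V/2.
\end{equation}
The matrix \eqref{eq:model} is affine in $1_P$. So by \eqref{eq:kl}, exchanging an inner piece $a$ for an outer piece $b$ changes the log-likelihood by $U_a+U_b-(1+o(1))V$.

Consider the $L^{\nu-o(1)}$ pieces of one kind. Fix $\eta\in(0,1)$ and let $y=(1-\eta)\sqrt{2V\nu\log L}$. By \eqref{eq:joint}, the G\"artner--Ellis theorem \cite{DZ}, and Chernoff's bound, we have uniformly
\begin{equation*}
\PP[U_a>y]=L^{-(1-\eta)^2\nu+o(1)},\qquad \PP[U_a>y,\,U_b>y]\leqslant L^{-2(1-\eta)^2\nu+o(1)}.
\end{equation*}
The second moment method gives $\PP[\max_aU_a>y]\geqslant L^{-o(1)}$.

We boost this probability by concentration, a device used by Frieze \cite{Frieze}. Write $U_a=g^\top\mathbf W_ag-\Tr\mathbf W_a$, where $g$ is standard normal in $\mathbb R^{np}$, $\norm{\mathbf W_a}=o(1)$, and $\norm{\mathbf W_a}_F^2=O(\log L)$. By Gaussian concentration \cite{Ledoux}, w.h.p.\ $g$ is within distance $o(\sqrt{\log L})$ of the event $\{\max_aU_a>y\}$. Also, w.h.p.\ $\norm{\mathbf W_ag}=O(\sqrt{\log L})$ for all $a$. Moving $g$ by that distance then changes each $U_a$ by $o(\log L)$. Hence $\max_aU_a\geqslant y-o(\log L)$ w.h.p.

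Apply this to both kinds of pieces. By \eqref{eq:unified}, w.h.p.\ some exchange raises the log-likelihood by at least
\begin{equation*}
V\big((1-\eta)\sqrt{\lambda^*/\lambda}-1-o(1)\big),
\end{equation*}
which is positive for small $\eta$. Thus maximum likelihood fails w.h.p. Under the uniform prior it is an optimal decoder.
\end{proof}

\section{Consistency of the Decoders}
\label{app:upper}

\begin{lemma}
\label{lem:enum}
The sum $W_P(\mu)=\sum_{Q\in\cR\setminus\{P\}}e^{-\mu t(P,Q)}$ tends to zero in probability in each of the following cases:
\begin{enumerate}
\item $\cR\in\{\cM,\cC\}$ and $\mu\geqslant(1+\varepsilon)\lambda^*$;
\item $\cR=\cC_N$ and $\mu\geqslant2\log L$;
\item $\cR=\cC_N$, $\gamma\leqslant1/2$, and $\mu\geqslant C\lambda^*\log^3L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cR=\cM$, and suppose that $Q$ shares a cell with $P$. Then every side-connected component of the cell set $P\triangle Q$ touches $\partial P$. From a cell of $Q\setminus P$, follow a path in $Q$ to $P$. From a cell of $P\setminus Q$, follow a horizontal ray that misses $Q$. At most $LC^j$ connected sets of $j$ cells touch $\partial P$, so these $Q$ contribute at most $\exp(CLe^{-\mu})-1\to0$. The other $Q$ contribute at most $L^2e^{-\mu|P|}\sum_j(Ce^{-\mu})^j$. This tends to zero, since $|P|\geqslant M_1$ w.h.p.

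For polygons in cases 1) and 2), apply \eqref{eq:decomp}, \eqref{eq:adj}, and Lemma \ref{lem:sep}. The $Q$ close to $P$ contribute at most $\exp(CNe^{-\mu/2})-1\to0$. By \eqref{eq:andrews} and Lemma \ref{lem:reg}, w.h.p.\ all other $Q$ have $t(P,Q)\geqslant cN^3$. Since $\#\cR\leqslant L^{CN}$, their contribution tends to zero too.

In case 3), the value $\gamma=1/2$ is covered by case 2). For $\gamma<1/2$, put $\kappa=L/(N^2\log^2L)$. By Lemma \ref{lem:soft}, w.h.p.\ all corners of $P$ have stiffness above $\kappa$. Let $j=\#(X(P)\setminus X(Q))$. If $Q$ is close to $P$, Lemma \ref{lem:rigid} gives $t(P,Q)\geqslant c\kappa j$. The same bound holds for all other $Q$, because the corner triangles cut off at the midpoints of the sides show that $|P|\geqslant N\kappa/8$. At most $(N(L+1)^2)^j$ members of $\cC_N$ have a given $j$. Hence $W_P(\mu)\to0$ once $\mu\kappa\geqslant C\log L$.
\end{proof}

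\begin{proof}[Proof of Theorem \ref{th:ml}]
The probability that $Q$ is at least as likely as the true $P$ is at most the Bhattacharyya coefficient
\begin{equation*}
\bigg(\frac{(\det\J_P\det\J_Q)^{1/4}}{(\det\J_{1/2})^{1/2}}\bigg)^n\leqslant e^{-n\norm\Del_F^2/64}\leqslant e^{-n\chi\delta^2m(P,Q)/128}.
\end{equation*}
The first inequality holds because $\norm{\J_s}\leqslant2$, so the second derivative of $\log\det\J_s$ is at most $-\norm\Del_F^2/4$. The second follows from \eqref{eq:frob}.

The variable $m(P,Q)$ is binomial with mean $k\,t(P,Q)$. Averaging over the points gives the bound $e^{-\mu t(P,Q)}$, with $\mu=k(1-e^{-n\chi\delta^2/128})\geqslant c\min(\lambda,k)$. Thus $\PP_e\leqslant\EE\min(1,W_P(\mu))$, and Lemma \ref{lem:enum} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:score}]
Put $\lambda_D=\lambda d/D$. By the Neumann series, each row of $\Sig-(2\I-\J_P)$ has $\ell_1$ norm $O(\theta_1^2)=o(\delta)$. If no edge at vertex $i$ crosses $\partial P$, then $\EE Y_i=\pm d\delta/2+o(\delta)$, with the plus sign inside $P$. For the other $o(k)$ vertices, $\EE Y_i=O(\delta)$. So by \eqref{eq:design}, whenever $t=t(P,Q)\geqslant1/2$, the difference $S(Q)-S(P)$ has mean $-(4+o(1))\lambda_Dt$.

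Its centered part is $n\Tr[\M(\widehat\Sig-\Sig)]$, where $\M_{ij}=-\frac{d\delta}{4D}\A_{ij}(u_i+u_j)$. Here $\norm\M\leqslant d\delta/2$ and $n\norm\M_F^2\leqslant(4+o(1))\lambda_Dt$. For fixed $\alpha\in(0,1)$, \eqref{eq:mgf} gives, uniformly in such $P,Q$,
\begin{equation}
\label{eq:chern}
\EE e^{\alpha(S(Q)-S(P))}\leqslant\exp\big(-(4\alpha(1-\alpha)-o(1))\lambda_Dt\big).
\end{equation}
W.h.p.\ every $Q\neq P$ has $t\geqslant1/2$. For polygons this follows from Lemmas \ref{lem:sep} and \ref{lem:reg} and \eqref{eq:andrews}. Taking $\alpha=1/2$ and using Lemma \ref{lem:enum} proves the theorem, except for $\cC_N$ with $\gamma>1/2$.

In that case, the polygons not close to $P$ are excluded as in Lemma \ref{lem:enum}. Suppose that a close $Q'\in\cC_N\setminus\{P\}$ has $S(Q')\geqslant S(P)$. In \eqref{eq:decomp}, the score differences add up and the changes in the number of corners sum to zero. Hence some $Q\in\cC$ adjacent to $P$ satisfies
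\begin{equation}
\label{eq:pen}
S(Q)-S(P)\geqslant(N(Q)-N)\log T.
\end{equation}
We show that w.h.p.\ there is no such $Q$. Set
\begin{equation*}
\alpha=\frac{\sqrt{\nu_2}}{\sqrt{\nu_1}+\sqrt{\nu_2}},\qquad \mu=(2+\varepsilon)\sqrt{\nu_1\nu_2}\log L.
\end{equation*}
At both exponents $\alpha$ and $1-\alpha$, the right side of \eqref{eq:chern} is at most $e^{-\mu t}$. Since $N\asymp L^{\nu_2}$ and $T\asymp L^{\nu_2-\nu_1}$, we have $NT^{-\alpha}\asymp L^{\sqrt{\nu_1\nu_2}}$. Therefore $NT^{-\alpha}e^{-\mu/2}\to0$.

\emph{More corners.} For $N(Q)>N$, use the exponent $\alpha$ and \eqref{eq:adj}. The total probability of \eqref{eq:pen} is at most $CNT^{-\alpha}e^{-\mu/2}\to0$.

\emph{Fewer corners.} For $N(Q)=N-j$, the exponent $1-\alpha$ bounds the probability of \eqref{eq:pen} by $T^{(1-\alpha)j}e^{-\mu t}$. Average over $P$ and exchange the order of summation. Since adjacency is symmetric, \eqref{eq:adj} may be applied to $Q$. By Lemma \ref{lem:soft}, the total is at most
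\begin{equation*}
\sum_{j\geqslant1}T^{(1-\alpha)j}\frac{Z_{N-j}}{Z_N}\,CNe^{-\mu/2}\leqslant CNe^{-\mu/2}\sum_{j\geqslant1}(CT^{-\alpha})^j\to0.
\end{equation*}

\emph{Equally many corners.} Use the exponent $1/2$. By \eqref{eq:adj}, the $Q$ with $t\geqslant2$ contribute at most $CNe^{-(2-o(1))\lambda_D}$. This tends to zero because $2\lambda^*\geqslant\nu_2\log L$. If $t<2$, Lemma \ref{lem:rigid} shows that the changed arc contains a corner of stiffness at most $C$. By Lemma \ref{lem:soft}, w.h.p.\ there are at most $(N/T)\log^4L$ such corners. By Lemma \ref{lem:local}, each accounts for $O(1)$ polygons. Their total contribution is at most $L^{\nu_1+o(1)}e^{-(1/2-o(1))\lambda_D}$, which tends to zero because $\lambda^*/2\geqslant\nu_1\log L$.
\end{proof}

\end{document}
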